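# Policy-Based ReLOAD Can Cycle at Every Step Size: Matching Bounds on Oscillations in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian methods for constrained reinforcement learning tend to oscillate, and optimistic updates are a common remedy. Moskovitz et al. (2023) analyze their optimistic method, ReLOAD, on occupancy measures, and leave open the policy-based version used in practice. We show that no constant step size gives this version last-iterate convergence on all finite constrained MDPs. For every step size $\eta\in(0,1]$ we construct a problem with two actions, two constraints and $e^{O(1/\eta)}$ states, and an initialization from which the iterates cycle forever. We then show that such cycles cause only exponentially small errors. With exact values, bounded multipliers and bounded initial divergence, the mean-square error of the first $T$ policies is $O(1/(\eta^2T)+e^{-c/\eta})$, whatever the number of states. With two or more constraints both terms are necessary, up to the constant in the exponent. The best constant step size then has worst-case root-mean-square error $\Theta(\log T/\sqrt T)$.

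## 1. Introduction

An agent trained under constraints is usually deployed as a single policy. Guarantees on its average behavior during training are then of limited use, because policies that violate a constraint can cancel against policies that are too cautious. Moskovitz et al. (2023) introduced ReLOAD to remove these oscillations by making both the policy and the Lagrange multipliers optimistic.

Their guarantee of last-iterate convergence (LIC) concerns updates of the occupancy measure, and is stated for a fixed range of step sizes. The algorithm they implement updates the policy separately in each state, and they list its analysis as unresolved. One might expect the guarantee to carry over. Natural policy gradient needs no tuning to the size of the state space (Agarwal et al., 2021), and one small step size makes optimistic multiplicative weights converge in all matrix games with bounded payoffs (Orabona, 2026).

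We determine how much of this expectation is correct. **(1)** For every step size, we construct a constrained MDP on which policy-based ReLOAD has a periodic run (Theorem 3.1). **(2)** For bounded multipliers, we prove a mean-square error bound that needs no regularization, state coverage or uniqueness of the solution (Theorem 4.3). **(3)** With at least two constraints, we show that this bound is sharp. The worst-case error that persists at step size $\eta$ is $e^{-\Theta(1/\eta)}$, and avoiding it costs exactly one logarithmic factor in the root-mean-square rate (Corollary 4.4).

## 2. Constrained RL with Optimistic Policy Updates

We consider a finite constrained MDP (CMDP; Altman, 1999) with discount $\gamma\in(0,1)$, initial distribution $\rho$, rewards $r_0,\dots,r_N$ with values in $[-1,1]$, and thresholds $\theta\in[-1,1]^N$. Values are normalized:
$$Q^\pi_r(s,a)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad v_n^\pi=\mathbb E_{s\sim\rho,\,a\sim\pi}\,Q^\pi_{r_n}(s,a).$$
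We write $d^\pi$ for the normalized discounted state distribution. The goal is to maximize $v_0^\pi$ subject to $u^\pi:=v^\pi_{1:N}-\theta\le0$.

The Lagrangian is $\mathcal L(\pi,\mu)=v_0^\pi-\langle\mu,u^\pi\rangle$, and the mixed reward is $r_\mu=r_0-\sum_n\mu_nr_n$. A pair $(\pi^\star,\mu^\star)$ with $\mu^\star\ge0$ is a *saddle point* if $\pi^\star$ maximizes $\mathcal L(\cdot,\mu^\star)$, is feasible, and satisfies $\langle\mu^\star,u^{\pi^\star}\rangle=0$. We denote its value $v_0^{\pi^\star}$ by $v_0^\star$.

### 2.1 The Algorithm

For any sequence, let $\Delta y^k=y^k-y^{k-1}$ and $\tilde y^k=2y^k-y^{k-1}$. Put $Q^k=Q^{\pi^k}_{r_{\mu^k}}$ and $u^k=u^{\pi^k}$. Policy-based ReLOAD, written for reward maximization, is
$$\pi^{k+1}(a|s)\propto\pi^k(a|s)\,e^{\eta\tilde Q^k(s,a)},\qquad \mu^{k+1}=\mathrm{Proj}_{[0,\Lambda]^N}\big(\mu^k+\eta\tilde u^k\big).\tag{1}$$
As in the original tabular algorithm, values are exact and two initial points are supplied. These are full-support policies $\pi^{-1},\pi^0$ and multipliers $\mu^{-1},\mu^0\in[0,\Lambda]^N$. The original algorithm has $\Lambda=\infty$.

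### 2.2 Last-Iterate vs. Mean-Square Convergence

LIC means that the occupancy measures and multipliers converge to a saddle point. To measure how badly it fails, we use an error that allows no cancellation across iterations.

**Definition 2.1 (Mean-Square Error).** Let
$$\mathrm{err}(\pi)=|v_0^\pi-v_0^\star|+\big\|[u^\pi]_+\big\|_1,\qquad \mathrm{MSE}_T=\frac1T\sum_{k=1}^T\mathrm{err}(\pi^k)^2 .$$

Thus $\sqrt{\mathrm{MSE}_T}$ bounds the expected error of one iterate chosen uniformly at random.

**Definition 2.2 (Initial Divergence).** For a given saddle point, let
$$\Phi=\frac1{1-\gamma}\sum_sd^{\pi^\star}(s)\,\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi^0(\cdot|s)\big)+\frac12\|\mu^0-\mu^\star\|^2 .$$

## 3. Oscillations that Optimism Does Not Remove

**Theorem 3.1 (No Step Size Works for Every CMDP).** Fix $\gamma\in(0,1)$. There is a constant $C=C(\gamma)$ with the following property. For every $\eta\in(0,1]$ there is a CMDP with two actions, two constraints, at most $e^{C/\eta}$ states and a saddle point with $\mu^\star=(2,2)$, on which (1) has a periodic run. The run is the same for all $\Lambda\in[3,\infty]$, and:

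1. $\mu^k$ travels around the circle of radius $1$ centered at $\mu^\star$.
2. On a set of states of initial probability at least $1/4$, each action's probability falls below $0.01$ and rises above $0.99$ in every period.
3. The mean of $\mathrm{err}(\pi^k)^2$ over a period is at least $e^{-C/\eta}$.
4. $\Phi\le C$, wherever on the cycle the run starts.

For $\eta>1$, dividing the rewards of the $\eta=1$ example by $\eta$ reproduces its cycle. Proofs are deferred to Appendix B.

The construction starts from a weakness of optimism. Suppose a two-action learner with near-uniform policy receives a small, periodic, mean-zero advantage $A^k$. To leading order, its regret per period is
$$\frac\eta8\Big(\sum_k(\Delta A^k)^2-\sum_k(A^k)^2\Big).$$
A slowly varying advantage makes this negative, and the learner damps oscillations. A rapidly varying advantage makes it positive, and the learner amplifies them.

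Values in an MDP change by only $O(\eta)$ per step. However, a difference of two values can vary rapidly relative to its own, exponentially small, size. The states that generate such a difference cause far more damping than the amplification they enable. We therefore arrange that the agent almost never reaches them. The update (1) keeps training them regardless, and their effect reaches the visited states through the accumulated logits.

A second and simpler obstruction is that damping takes time.

**Lemma 3.2 (Slow Damping).** Fix $\gamma$ and $\Lambda\in[3,\infty]$. There are $c=c(\gamma)>0$, a one-state, one-constraint CMDP with $\mu^\star=2$, and a fixed initialization such that $\mathrm{MSE}_T\ge c\min\{1,1/(\eta^2T)\}$ for all $\eta\le c$ and $T\ge1$.

## 4. Bounding the Oscillations

In this section $1\le\Lambda<\infty$, and constants $c,C>0$ depend only on $\gamma$, $N$ and $\Lambda$ unless stated otherwise. Define
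$$|f|_{k,s}^2=\mathrm{Var}_{a\sim\pi^k(\cdot|s)}f(s,a),\qquad D=\sum_{k=1}^T\|\Delta\mu^k\|^2 .$$

The usual analysis of optimism charges changes in $Q^k$ to movement of the policy. In an MDP this introduces a distribution mismatch, since the policy may move in states that $\pi^\star$ never visits. Following an idea of Daskalakis, Fishelson and Golowich (2021), we instead compare $\Delta Q^k$ with $Q^k$ in the same state.

**Lemma 4.1 (Fast Variation Is Exponentially Small).** For every $\delta>0$ there are $c,C$, also depending on $\delta$, such that for all $\eta\le c$, all $T$ and all states $s$,
$$\sum_{k=0}^{T-1}|\Delta Q^k|_{k,s}^2\le\delta\sum_{k=0}^{T-1}|Q^k|_{k,s}^2+\frac{\delta D}{\eta^2}+C+CTe^{-c/\eta}.$$

**Lemma 4.2 (Constraint Values Follow the Multipliers).** For all $\eta\le c$ and all $T$,
$$\sum_{k=0}^T\|\Delta u^k\|^2\le C\big(1+D+Te^{-c/\eta}\big).$$

**Theorem 4.3 (Mean-Square Bound).** Suppose there is a saddle point with $\mu^\star\in[0,\Lambda-1]^N$. For all $\eta\in(0,1]$ and $T\ge1$,
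$$\mathrm{MSE}_T\le C\Big(\frac{1+\Phi}{\eta^2T}+e^{-c/\eta}\Big).$$
If also $\Lambda>\|\mu^\star\|_\infty+\sqrt{2\Phi+2}$, $\eta\le c$ and $T\le e^{c/\eta}$, then $\mu^1,\dots,\mu^T$ stay below the cap. In that case the bound holds for the uncapped algorithm too.

**Corollary 4.4 (Matching Bounds).** Fix $\gamma$, $N\ge2$, $3\le\Lambda<\infty$ and a sufficiently large $\bar\Phi$. Let $\mathcal E(\eta,T)$ be the supremum of $\mathrm{MSE}_T$ over finite CMDPs and initializations with $\mu^\star\in[0,\Lambda-1]^N$ and $\Phi\le\bar\Phi$. With constants that may also depend on $\bar\Phi$, for all $\eta\in(0,1]$ and $T\ge2$,
$$c\Big(\min\Big\{1,\frac1{\eta^2T}\Big\}+e^{-C/\eta}\Big)\le\mathcal E(\eta,T)\le C\Big(\min\Big\{1,\frac1{\eta^2T}\Big\}+e^{-c/\eta}\Big).$$
Consequently $\inf_{\eta\in(0,1]}\sqrt{\mathcal E(\eta,T)}=\Theta(\log T/\sqrt T)$.

## 5. Conclusion

The last-iterate guarantee for occupancy-based ReLOAD does not extend to policy updates with a step size chosen independently of the CMDP. For bounded multipliers, what remains is a mean-square guarantee with a floor of $e^{-\Theta(1/\eta)}$. A step size of order $1/\log T$ is optimal among constant step sizes in $(0,1]$.

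Our example depends on $\eta$, so it does not exclude convergence on a fixed CMDP with a sufficiently small step size. Its initialization is specially chosen, and we do not claim that the cycle is attracting. We also leave open whether a single constraint suffices. Theorem 4.3 controls a typical iterate and gives no rate for the last one.

## A. Additional Related Work

The closest convergence results are those of Ding et al. (2023). Their optimistic method uses Euclidean policy updates and converges linearly, with a step size and rate that depend on the instance. Their regularized method reaches last-iterate error $\varepsilon$ in $\tilde O(\varepsilon^{-6})$ iterations, independently of the number of states. Lu et al. (2026a,b) give further last-iterate guarantees using augmented Lagrangians and regularization. None of these analyses covers (1).

Ding et al. (2020) obtain an $O(1/\sqrt T)$ rate without optimism, for averages in which errors may cancel. Errors without cancellation are studied by Efroni et al. (2020) and Müller et al. (2024). Our lower bounds concern (1) and do not constrain other algorithms.

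In matrix games, Cai et al. (2024) show that the last iterate of optimistic multiplicative weights can be arbitrarily slow, although it converges. In Theorem 3.1 it does not converge at all, and the mechanism relies on state transitions.

The variance comparison in Lemma 4.1 is modeled on Daskalakis et al. (2021), who use step sizes of order $1/\log^4T$ in normal-form games. We reach the scale $1/\log T$ by treating the step size as a complex variable, a device from backward error analysis (Benettin and Giorgilli, 1994). The regret decomposition follows Rakhlin and Sridharan (2013) and Malitsky and Tam (2020).

## B. Theoretical Results

### B.1 Impossibility Results

Let $\sigma(z)=1/(1+e^{-z})$. In a two-action state, let $\sigma(z^k)$ be the probability of action 1. If $\eta$ times the difference of the two action values is $hA^k$, then (1) reads
$$z^{k+1}=z^k+h(2A^k-A^{k-1}).\tag{2}$$
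For $P$-periodic sequences, sums and norms are taken over one period. We write $\|A\|_*$ for the largest absolute value of a sum of $A$ over an interval of length at most $P$.

**Lemma B.1 (Periodic Learners).** Let $A$ be $P$-periodic with mean zero and $|hA^k|\le1$. Every solution of (2) is $P$-periodic, satisfies $|z^k-z^0|\le3h\|A\|_*$, and obeys
$$\Big|\sum\sigma(z^k)A^k\Big|\le 12h\sum\sigma'(z^k)\big((A^k)^2+(A^{k-1})^2\big),\tag{3}$$
$$\sum z^kA^k=-\frac h2\big(\|\Delta A\|_2^2-\|A\|_2^2\big).\tag{4}$$

*Proof.* Summing (2) gives the first two claims. Put $y^k=z^k-hA^{k-1}$, so that $y^{k+1}=y^k+hA^k$. The sum $\sum A^k\int_0^1\sigma(y^k+thA^k)\,dt$ telescopes to zero. The argument of $\sigma$ in it is within $h(|A^k|+|A^{k-1}|)\le2$ of $z^k$, and $\sigma'$ changes by a factor of at most $e^2$ over that distance. This gives (3). Telescoping $(y^k)^2$ gives $\sum y^kA^k=-\frac h2\|A\|_2^2$, which implies (4). ∎

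**Lemma B.2 (A Fast Signal).** Let $0<h\le1/4$ and $\chi^k=\sigma(h(k+\frac12))$ for $k\in\mathbb Z$. If $m\ge25/h$, then
$$\|\Delta^{m+1}\chi\|_2^2-\|\Delta^m\chi\|_2^2\ge1,\qquad\|\Delta^m\chi\|_1\le2^{m-1}.$$

*Proof.* The sequence $\Delta\chi$ is nonnegative with sum $1$. This proves the second claim, and shows that its Fourier series $F$ satisfies $|F|\le1$. The Fourier transform of $\sigma'$ is $\pi t/\sinh\pi t$, so Poisson summation gives
$$F(t)=\frac{2\pi\sin(t/2)}h\sum_{n\in\mathbb Z}\frac{(-1)^n}{\sinh(\pi(t+2\pi n)/h)}.$$
For $\pi/2\le|t|\le2\pi/3$, the terms with $n\ne0$ total at most half of the term $n=0$ in absolute value. Hence $|F(t)|\ge e^{-7/h}$ there.

Let $\lambda=2-2\cos t$, which is below $1$ only for $|t|<\pi/3$. By Parseval's identity, the difference in the first claim equals
$$\frac1{2\pi}\int_{-\pi}^\pi|F|^2\lambda^{m-1}(\lambda-1)\,dt\ \ge\ \frac{2^{m-1}e^{-14/h}}6-\frac13\ \ge\ 1.\qquad∎$$

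**Proof of Theorem 3.1.** We prescribe the multipliers and construct periodic policies that respond to them according to (1). We then choose $\rho$ so that the multiplier update holds as well.

*Step 0: parameters.* Let $h_t=\eta(1-\gamma)\gamma^{3-t}/4$ for $t=0,\dots,3$. Let $m$ be the least even integer with $m\ge25/h_3$. Let $M$ be the least odd integer with $M\ge e^{K/\eta}$, where $K=K(\gamma)$ is large. In particular $4^m\le M^{1/4}$ and $1/h_t=O(\log M)$. Put
$$P=24M^7,\qquad\omega=2\pi/P,\qquad\alpha=\omega(\log M)^3,\qquad\alpha_0=10\,\omega/h_0 .$$
Constants in $O(\cdot)$ depend only on $\gamma$, and $\tilde O(\cdot)$ also hides powers of $\log M$. The symbol $o(1)$ refers to $K\to\infty$, uniformly in $\eta$.

Identify $\mathbb R^2$ with $\mathbb C$. Set $\theta=0$, and prescribe
$$\mu^k=(2,2)-x^k,\qquad x^k=e^{\mathrm i\omega k}.$$
Each nonterminal state has a depth $t\in\{0,1,2,3\}$. Each action has a *cost* $c\in\mathbb C$ and a *bonus* $b\in\mathbb R$, both of modulus at most $1$. Its rewards are
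$$(r_1,r_2)=\gamma^{3-t}c/4,\qquad r_0=2r_1+2r_2+\gamma^{3-t}b/4,$$
and they lie in $[-1,1]$. Call $\langle x^k,c\rangle+b$ the action's *payoff*. At depth $t$, the quantity $\eta Q^k$ is $h_t$ times the expected total payoff. So the policy update is (2) with $h=h_t$, where the advantage $A^k$ is the difference in expected total payoff between actions 1 and 0.

The states are listed below. To *stop* is to enter an absorbing state with zero rewards, where the policy stays uniform. Unlisted costs and bonuses are zero. The quantities $\bar\varphi,\nu^\pm,g,G$ are defined in Steps 1–4.

| State | Depth | Action 1 | Action 0 |
|---|---|---|---|
| leaf $j\in\mathbb Z_P$ | 3 | cost $e^{\mathrm i\omega j}$, stop | stop |
| shield $\pm$ | 2 | bonus $-\bar\varphi$, go to leaf $j\sim\nu^\pm$ | cost $\alpha$, stop |
| pump | 1 | bonus $g$, go to shield $+$ | go to shield $-$ |
| gate | 0 | bonus $G/P$, go to pump | stop |
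| spring | 0 | cost $\alpha_0$, stop | stop |

*Step 1: leaves.* Let $R=\frac12\cot\frac\omega2+\sin\omega=1/\omega+O(\omega)$ and
$$\xi^k=R\sin\omega k+(\cos\omega-\tfrac12)\cos\omega k .$$
Then $\xi^{k+1}-\xi^k=2\cos\omega k-\cos\omega(k-1)$. For every $\lambda>0$,
$$0\le\frac1P\sum\sigma(\lambda\xi^k)\cos\omega k\le\frac\lambda8 .\tag{5}$$
To see this, subtract $\frac1P\sum\sigma(\lambda R\sin\omega k)\cos\omega k$, which vanishes by the symmetry $k\mapsto P/2-k$. Then use $0\le\sigma'\le1/4$.

Give leaf $j$ the logit $h_3\xi^{k-j}$, which solves (2). Its expected payoff is $\varphi^{k-j}$, where $\varphi^k=\sigma(h_3\xi^k)\cos\omega k$. Let $\bar\varphi$ be the mean of $\varphi$. It is nonnegative by (5). The formula for $\varphi$ gives three facts:

- **(a)** $\|\Delta\varphi\|_1=O(1)$.
- **(b)** $\Delta^2\varphi^k=O(P^{-2})$ at distance at least $M/4$ from $\{0,P/2\}$. Indeed, the sigmoid is within $P^{-10}$ of $0$ or $1$ there.
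- **(c)** $\varphi^k=\chi^k+O(M^3/P^2)$ for $|k|\le M$, where $\chi$ is defined with $h=h_3$.

*Step 2: two mixtures of leaves.* Take $M^6$ consecutive blocks of $M$ indices, with centers $j_b=-P/4+bM$ for $0\le b<M^6$. Outside the blocks let $\nu^\pm_j=1/P$. Inside block $b$, place mass
$$\frac MP\,2^{1-m}\binom ml\quad\text{at the index }j_b-\frac m2+l,$$
using only even $l$ for $\nu^+$ and only odd $l$ for $\nu^-$.

Each block keeps the mass and the mean that it has under the uniform distribution. Summing twice, we get $\nu^\pm-1/P=\Delta^2\kappa^\pm$, where $\kappa^\pm=O(M^2/P)$ is supported on the blocks. The expected payoff of a shield's action 1 is therefore
$$\psi_\pm=\nu^\pm*\varphi-\bar\varphi=\kappa^\pm*\Delta^2\varphi ,$$
which has mean zero. Facts (a) and (b) give
$$\|\psi_\pm\|_*=O(M^2/P),\qquad \psi_\pm^k=O(M^2/P^2)\ \text{ when }|\sin\omega k|\le0.6 .\tag{6}$$

*Step 3: shields.* The advantage $\psi^k_\pm-\alpha\cos\omega k$ has mean zero. By Lemma B.1 and linearity, (2) has a periodic solution equal to $-h_2\alpha\xi^k+O(M^2/P)$. Let $p_\pm^k$ be the resulting probability of action 1. Since $h_2\alpha/\omega\gg\log P$,
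$$p_\pm^k\le P^{-10}\ \text{ if }\sin\omega k\ge\tfrac14,\qquad 1-p_\pm^k\le P^{-10}\ \text{ if }\sin\omega k\le-\tfrac14 .\tag{7}$$
The shield's expected payoff is $V_\pm^k=\alpha\cos\omega k+p^k_\pm(\psi^k_\pm-\alpha\cos\omega k)$. Apply (3), using (6) where $|\sin\omega k|\le1/2$ and (7) elsewhere:
$$\sum V_\pm^k=O(P\alpha^2)=\tilde O(1/P).\tag{8}$$
Let $J$ be the interval on which $\sin\omega k\le-1/2$. Then (6) and (7) also give
$$V_\pm^k=\alpha\,\sigma(h_2\alpha\xi^k)\cos\omega k+\mathbf 1_J(k)\,\psi_\pm^k+O(M^3/P^2).\tag{9}$$

*Step 4: the pump.* Choose $g$ so that the advantage $A=V_+-V_-+g$ has mean zero. By (8), $g=\tilde O(P^{-2})$. By (9) and (6),
$$A=\mathbf 1_J(\psi_+-\psi_-)+O(M^3/P^2),\qquad\|A\|_*=O(M^3/P).$$
The definition of $\nu^\pm$ gives
$$\psi_+^k-\psi_-^k=\frac MP\,2^{1-m}\sum_b(\Delta^m\varphi)^{k-j_b+m/2}.$$
For $k\in J$ we have $|k-j_b|\le P/4$. So by (b), the blocks not containing $k$ contribute $O(P^{-2})$ in total. By (c), it follows that $A=\hat A+O(M^3/P^2)$, where
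$$\hat A^k=\frac MP\,2^{1-m}(\Delta^m\chi)^{k-j_b+m/2}\ \text{ on block }b,\qquad\hat A^k=0\ \text{ off the blocks}.$$
We have $\|\hat A\|_1\le1$. The part of $\Delta^m\chi$ beyond distance $M/4$ from the origin has total mass at most $P^{-10}$. Hence
$$\|\Delta A\|_2^2-\|A\|_2^2=\frac{M\,4^{1-m}}{24P}\big(\|\Delta^{m+1}\chi\|_2^2-\|\Delta^m\chi\|_2^2\big)+O(M^3/P^2).$$

Start the pump's logit at $z^0=0$. Then $z^k=O(M^3/P)$, so $\sigma(z^k)=\frac12+\frac14z^k+O(M^9/P^3)$. The pump's expected payoff is $W^k=V_-^k+\sigma(z^k)A^k$. Define $G=-\sum W^k$. By (4) and (8),
$$G=\frac{h_1}8\big(\|\Delta A\|_2^2-\|A\|_2^2\big)+\tilde O(1/P).$$
Lemma B.2 and $4^m\le M^{1/4}$ now yield
$$\sqrt M/P\le G=O(M/P).\tag{10}$$

*Step 5: the gate.* Its advantage $W+G/P$ has mean zero. By (6), (9) and Step 4, this advantage differs from $\alpha\,\sigma(h_2\alpha\xi^k)\cos\omega k$ by a sequence of $\|\cdot\|_*$-norm $O(M^6/P)$. Comparing the partial sums with an integral, we can choose a periodic logit equal to
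$$\frac{h_0\alpha}\omega\Big(\max\{\sin\omega k,0\}-\frac12+o(1)\Big).$$
Let $p^k$ be the probability of action 1. Its mean is $\frac13+o(1)$, and $p^k\le P^{-10}$ when $\sin\omega k\le1/3$.

When $\sin\omega k\ge1/4$, (7) gives $W^k=\alpha\cos\omega k+\tilde O(P^{-2})$. So (3) implies $\sum p^k(W^k+G/P)=\tilde O(1/P)$. With (10), this becomes
$$\sum\alpha p^k\cos\omega k=-\big(\tfrac13+o(1)\big)G .$$
At every time, the probability of reaching a leaf from the gate is at most $P^{-10}$. The gate's expected cost is therefore $y^k=\alpha p^k+O(P^{-10})$. Its Fourier coefficient $Y=\frac1P\sum y^ke^{-\mathrm i\omega k}$ satisfies
$$|Y|\le2\alpha,\qquad\mathrm{Re}\,Y=-\big(\tfrac13+o(1)\big)G/P .\tag{11}$$

*Step 6: the spring.* Give it the logit $h_0\alpha_0\xi^k=10\sin\omega k+o(1)$. Let $Y_0$ be the corresponding Fourier coefficient of its expected cost. By (5), $0\le\mathrm{Re}\,Y_0\le13\,\omega^2/h_0$. Also
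$$\mathrm{Im}\,Y_0=-\alpha_0(\kappa_0+o(1)),\qquad\kappa_0=\frac1{2\pi}\int_0^\pi\tanh(5\sin t)\sin t\,dt\in\big[\tfrac14,\tfrac13\big].$$

*Step 7: closing the loop.* For each $l\in\mathbb Z_P$, make a copy of the gate, pump, shields and spring. In copy $l$, multiply costs by $e^{\mathrm i\omega l}$, shift leaf indices by $l$, and delay the logits by $l$ steps. Since $\langle x^k,e^{\mathrm i\omega l}c\rangle=\langle x^{k-l},c\rangle$, every copy satisfies (2).

Let $\rho$ give mass $w/P$ to each gate, $w_0/P$ to each spring, and the remainder to the absorbing state. Because $\frac1P\sum_le^{\mathrm i\omega l}y^{k-l}=Ye^{\mathrm i\omega k}$, we have exactly
$$\eta u^k=h_0(wY+w_0Y_0)\,e^{\mathrm i\omega k}.$$
So $\mu^{k+1}=\mu^k+\eta\tilde u^k$ holds for all $k$ if and only if
$$wY+w_0Y_0=Y_\star:=\frac{1-e^{\mathrm i\omega}}{h_0(2-e^{-\mathrm i\omega})}=-\frac{\mathrm i\omega+\omega^2/2+O(\omega^3)}{h_0}.\tag{12}$$

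Represent a complex number $Z$ by the coordinates $(-h_0\,\mathrm{Im}Z/\omega,\ -h_0\,\mathrm{Re}Z/\omega^2)$. Then:

- $Y_\star$ becomes $(1,\frac12)+o(1)$.
- $Y_0$ becomes $(10\kappa_0+o(1),-\beta_0)$ with $0\le\beta_0\le13$.
- $Y$ becomes $(\beta_1,\beta_2)$, where $\beta_1=\tilde O(1)$ and $0<1/\beta_2=\tilde O(M^{-1/2})$ by (10) and (11).

The two real equations (12) thus have the solution
$$w_0=\frac1{10\kappa_0}+o(1)\in\big[\tfrac14,\tfrac12\big],\qquad w=\frac{\frac12+\beta_0w_0+o(1)}{\beta_2}.$$
Here $0<w=\tilde O(M^{-1/2})$, so $\rho$ is a probability distribution. The multipliers lie in $[1,3]^2$, so the projection has no effect. We have constructed an exact periodic run of (1).

*Step 8: the stated properties.* There are $6P+1\le e^{C/\eta}$ states. Property 1 holds by construction, and the springs give property 2. The vector $u^k$ rotates with constant modulus at least $\omega/2$, which gives property 3.

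At $\mu^\star=(2,2)$ only the bonuses matter. Let $\pi^\star$ take action 1 at gates, the larger bonus at pumps, and action 0 elsewhere, with the same choices in every copy. It maximizes $\mathcal L(\cdot,\mu^\star)$ because $G>0$ and $\bar\varphi\ge0$. Rotational symmetry gives $u^{\pi^\star}=0$, so $(\pi^\star,\mu^\star)$ is a saddle point.

This policy never reaches a leaf. Spring logits are $O(1)$. Gates, pumps and shields have logits $\tilde O(1)$ and total weight $O(w)$ under $\pi^\star$. Hence $\Phi=O(1)$ at every point of the cycle. ∎

**Proof of Lemma 3.2.** Take one state and two actions, with $r_1=\pm\frac12$, $r_0=2r_1$ and $\theta=0$. The uniform policy and $\mu^\star=2$ form a saddle point. Let $z$ be the logit, $x=2-\mu$ and $y=v_1=\frac12\tanh(z/2)$. While $|x|\le1$,
$$\Delta z^{k+1}=\eta(1-\gamma)\tilde x^k,\qquad\Delta x^{k+1}=-\eta\tilde y^k .$$
Let $U=\frac{1-\gamma}2x^2+\log\cosh(z/2)$. Take both initial points to have $x=0$, $z>0$ and $U=(1-\gamma)/4$.

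First-order terms cancel, so $\Delta U=O(\eta^2)$. For $n\le c/\eta^2$ steps, $U$ therefore stays within a factor $2$ of its initial value. This keeps $|x|\le1$ and $z$ bounded.

Next, $\Delta(xz)=\eta((1-\gamma)x^2-yz)+O(\eta^2)$. Summing gives $(1-\gamma)\sum x^2=\sum yz+O(1/\eta)$. Since $\log\cosh(z/2)\le yz\le Cy^2$, we obtain $\sum_{k=1}^n(y^k)^2\ge cn-C/\eta$. Also $y^k\ge y^0/2$ for the first $c/\eta$ steps. Together these give $\sum_{k=1}^n(y^k)^2\ge c'n$ for all $n\le c/\eta^2$. The claim follows from $\mathrm{err}(\pi^k)\ge2|y^k|$. ∎

### B.2 Convergence Analysis

Let $B=1+N\Lambda$, so that $|Q^k|\le B$. We take $\eta$ small, and write $\varepsilon=e^{-c/\eta}$, where $c$ may decrease from line to line. We use the performance difference identity (Kakade and Langford, 2002). For any reward $r$ and initial distribution,
$$v_r^{\pi'}-v_r^\pi=\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi'}\langle\pi'-\pi,Q_r^\pi\rangle(s_t)=\frac1{1-\gamma}\sum_sd^{\pi'}(s)\,\langle\pi'-\pi,Q^\pi_r\rangle(s).\tag{13}$$

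If the likelihood ratio of two distributions lies in $[1/2,2]$, then variances under them agree within a factor $2$. Fix a state and differentiate along the path $\pi_t\propto\pi^ke^{t\eta\tilde Q^k}$, $0\le t\le1$. Writing $|\cdot|$ for $|\cdot|_{k,s}$, we get
$$|\langle\Delta\pi^{k+1},f\rangle|\le2\eta|\tilde Q^k||f|,\qquad\langle\Delta\pi^{k+1},\tilde Q^k\rangle\ge\frac\eta2|\tilde Q^k|^2,\qquad\mathrm{KL}(\pi^{k+1}\|\pi^k)\ge\frac{\eta^2}4|\tilde Q^k|^2.\tag{14}$$

The next inequality comes from the classical difference equation of the discrete Chebyshev polynomials.

**Lemma B.3 (Discrete Bernstein Inequality).** Let $p$ be a vector-valued polynomial of degree at most $m\le L$. For any Euclidean seminorm,
$$\sum_{i=1}^Li(L+1-i)\,|\Delta p(i)|^2\le m(m+1)\sum_{i=0}^L|p(i)|^2 .$$

*Proof.* It suffices to treat scalar $p$. The left side is the quadratic form of the symmetric operator
$$p\mapsto i(L+1-i)\Delta p(i)-(i+1)(L-i)\Delta p(i+1).$$
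This operator sends $i^j$ to $j(j+1)i^j$ plus terms of lower degree. Its eigenvalues on polynomials of degree at most $m$ are therefore at most $m(m+1)$. ∎

**Proof of Lemma 4.1.** Let $n=\lfloor\beta/\eta\rfloor$ and $m=\lfloor\beta n\rfloor$, where $\beta>0$ is small. Until the last line, constants do not depend on $\beta$. Fix $j\ge1$ with $j+4n<T$. We approximate $Q^{j+i}$ by a polynomial in $i$.

Let $F(\ell)$ be the action-value function of the fixed reward $r_{\mu^j}$ under the policy proportional to $\pi^je^\ell$. There is $\varrho=\varrho(\gamma)>0$ such that, for complex $\ell$ with $\|\ell\|_\infty<2\varrho$, the normalized weights have $\ell_1$-norm at most $(1+\gamma)/(2\gamma)$ in each state. The Neumann series then shows that $F$ is holomorphic there, with $\|F\|_\infty\le2B$. By Cauchy's estimate, $F$ is $C$-Lipschitz on $\|\ell\|_\infty\le\varrho$.

For a complex step size $|\zeta|\le2\eta$, define
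$$\ell^{-1}=-\zeta\tilde Q^{j-1},\qquad\ell^0=0,\qquad\ell^{i+1}=\ell^i+\zeta\big(2F(\ell^i)-F(\ell^{i-1})\big).$$
If $48B\beta\le\varrho$, then $\|\ell^i\|_\infty\le\varrho$ for all $i\le4n$. Write $\ell^i=\sum_{l\ge1}\ell_l(i)\zeta^l$ and $F(\ell^i)=\sum_{l\ge0}F_l(i)\zeta^l$. Cauchy's estimate gives $\|F_l(i)\|_\infty\le2B(2\eta)^{-l}$.

We claim that for $i\ge l-1$, both $\ell_l(i)$ and $F_l(i)$ agree with polynomials in $i$ of degree at most $l$. The coefficient $F_0$ is constant. If the claim holds up to $l$, then it holds for $\ell_{l+1}$ because
$$\ell_{l+1}(i+1)-\ell_{l+1}(i)=2F_l(i)-F_l(i-1).$$
It then holds for $F_{l+1}$, which is a sum of multilinear terms in coefficients $\ell_{l_1},\dots,\ell_{l_q}$ with $l_1+\dots+l_q=l+1$.

So on $n\le i\le4n$, the function $p(i)=\sum_{l\le m}F_l(i)\eta^l$ is a polynomial of degree at most $m$. It is within $2B\,2^{-m}$ of $F(\ell^i)$ at $\zeta=\eta$.

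The true logit increments satisfy the same recursion with $\zeta=\eta$, except that each evaluation of $F$ is perturbed by $O(S_j)$, where $S_j=\sum_{i=0}^{4n}\|\Delta\mu^{j+i}\|$. Since $n\eta\le1$, Gronwall's inequality gives
$$\|Q^{j+i}-p(i)\|_\infty\le C(S_j+2^{-m}),\qquad n\le i\le4n .$$

For small $\beta$, the seminorms $|\cdot|_{j+i,s}$ agree within a factor $2$ across the window. Apply Lemma B.3 on $[n,4n]$, where the weights on the middle third are at least $n^2$:
$$\sum_{2n<i\le3n}|\Delta Q^{j+i}|_{j+i,s}^2\le C\beta^2\sum_{i=n}^{4n}|Q^{j+i}|_{j+i,s}^2+Cn^2\sum_{i=0}^{4n}\|\Delta\mu^{j+i}\|^2+Cn4^{-m}.$$
Sum this over the admissible $j\in\{1,1+n,1+2n,\dots\}$. Each index lies in at most five windows. The $O(n)$ indices not covered on the left contribute $O(1)$, since $\|\Delta Q^k\|_\infty=O(\eta)$ for $k\ge1$. We obtain
$$\sum_{k<T}|\Delta Q^k|_{k,s}^2\le C\beta^2\sum_{k<T}|Q^k|_{k,s}^2+\frac{C\beta^2D}{\eta^2}+C+CT4^{-m}.$$
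Choose $\beta$ with $C\beta^2\le\delta$, and note that $m\ge\beta^2/\eta-2$. ∎

**Proof of Lemma 4.2.** Write $d^k=d^{\pi^k}$, and define
$$X^k=\sum_sd^{k+1}(s)\,|\tilde Q^k|_{k,s}^2,\qquad X=\sum_{k<T}X^k .$$
By (13) and (14), $\|\Delta u^{k+1}\|^2\le C\eta^2X^k$. It suffices to show $\eta^2X\le C(1+D+T\varepsilon)$. We do so by bounding from both sides the total policy improvement
$$I=\sum_{k<T}\big[\mathcal L(\pi^{k+1},\mu^k)-\mathcal L(\pi^k,\mu^k)\big].$$

*Lower bound.* Let $\iota^k(s)=\langle\Delta\pi^{k+1},Q^k\rangle(s)$. By (14),
$$\iota^k\ge\frac\eta4|\tilde Q^k|^2-4\eta|\Delta Q^k|^2,\qquad|\iota^k|\le C\eta|\tilde Q^k| .$$
For $k\ge1$, (13) and Jensen's inequality give
$$|\Delta Q^k|_{k,s}^2\le C\|\Delta\mu^k\|^2+C\sum_{t\ge1}\gamma^t\,\mathbb E^{\pi^k}\big[\iota^{k-1}(s_t)^2\,\big|\,s_0=s\big].$$
Average over $s\sim d^k$. The last term is then at most
$$C\eta^2\sum_tt\gamma^t\,\mathbb E_\rho^{\pi^k}|\tilde Q^{k-1}|^2_{k-1,s_t}\le C\eta X^{k-1}+C\varepsilon,$$
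as one sees by splitting the sum at $t=1/\eta$.

The same split lets us replace $d^k$ by $d^{k+1}$, at the price of a constant factor and another $C\varepsilon$. Indeed, paths of length at most $1/\eta$ have likelihood ratio at most $e^{6B}$ under the two policies. So
$$\sum_sd^{k+1}(s)|\Delta Q^k|_{k,s}^2\le C\big(\|\Delta\mu^k\|^2+\eta X^{k-1}+\varepsilon\big).$$
The term $k=0$ is $O(1)$. By (13), for small $\eta$,
$$I\ge c\eta X-C\eta(1+D+T\varepsilon).$$

*Upper bound.* Telescoping gives $I\le C+\sum_{k<T}\langle\Delta\mu^{k+1},u^{k+1}\rangle$. Fix $k\ge1$ and a coordinate in which $\Delta\mu^{k+1}\ne0$. One step cannot cross $[0,\Lambda]$, so that coordinate of $\mu^k$ or of $\mu^{k+1}$ is interior. In that coordinate, either $\tilde u^{k-1}=\Delta\mu^k/\eta$ or $\tilde u^k=\Delta\mu^{k+1}/\eta$. In both cases,
$$|u^{k+1}|\le\frac{|\Delta\mu^k|+|\Delta\mu^{k+1}|}\eta+|\Delta u^{k-1}|+|\Delta u^k|+|\Delta u^{k+1}| .$$
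Young's inequality now gives $I\le C+CD/\eta+C\eta^3X$. Combining the two bounds proves the claim. ∎

**Proof of Theorem 4.3.** Since $\mathrm{err}$ is bounded, we may assume that $\eta$ is small.

*Policy player.* In each state, the three-point identity gives
$$\eta\langle\tilde Q^k,\pi^\star-\pi^{k+1}\rangle=\mathrm{KL}(\pi^\star\|\pi^k)-\mathrm{KL}(\pi^\star\|\pi^{k+1})-\mathrm{KL}(\pi^{k+1}\|\pi^k).$$
Substitute $Q^{k+1}=\tilde Q^k+\Delta Q^{k+1}-\Delta Q^k$ and sum by parts. This adds boundary terms of size $O(\eta)$ and the sum $\eta\sum\langle\Delta Q^k,\Delta\pi^{k+1}\rangle$. By (14) and Young's inequality,
$$\eta\sum_{k=1}^T\langle Q^k,\pi^\star-\pi^k\rangle\le\mathrm{KL}(\pi^\star\|\pi^0)+C\eta+\eta^2\sum_{k<T}\Big(9|\Delta Q^k|^2-\frac1{16}|Q^k|^2\Big).\tag{15}$$
Lemma 4.1 with $\delta=(1-\gamma)/144$ bounds the last term by $(1-\gamma)D/16+C\eta^2+CT\varepsilon$.

*Multiplier player.* Write $\Delta\mu^{k+1}=\eta(\tilde u^k-\lambda^k)$, where $\lambda^k$ is normal to the box at $\mu^{k+1}$. Let $H(y)=\|y_+\|_1+\langle\mu^\star,y_-\rangle$, where $y_\pm\ge0$ are the positive and negative parts of $y$. Since $\mu^\star\in[0,\Lambda-1]^N$, we have $\langle\lambda^k,\mu^{k+1}-\mu^\star\rangle\ge H(\lambda^k)$. The same summation by parts gives
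$$\begin{aligned}\eta\sum_{k=1}^T\langle u^k,\mu^\star-\mu^k\rangle\le{}&\tfrac12\|\mu^0-\mu^\star\|^2-\tfrac12\|\mu^T-\mu^\star\|^2-\tfrac38D\\&-\eta\sum_{k<T}H(\lambda^k)+C\eta+2\eta^2\sum_{k<T}\|\Delta u^k\|^2 .\end{aligned}\tag{16}$$
By Lemma 4.2, the last term is at most $D/8+C\eta^2+CT\varepsilon$.

*Combining the players.* Weight (15) by $d^{\pi^\star}(s)/(1-\gamma)$, sum over states, and add (16). By (13), the left side becomes $\eta\sum_k[\mathcal L(\pi^\star,\mu^k)-\mathcal L(\pi^k,\mu^\star)]$. Each bracket is at least $\Gamma^k:=v_0^\star-\mathcal L(\pi^k,\mu^\star)\ge0$. Therefore
$$\eta\sum_{k=1}^T\Gamma^k+\eta\sum_{k<T}H(\lambda^k)+\frac D8+\frac12\|\mu^T-\mu^\star\|^2\le\Phi+C\eta+CT\varepsilon .\tag{17}$$

We have $v_0^\star-v_0^{\pi^k}=\Gamma^k-\langle\mu^\star,u^k\rangle$, so $\mathrm{err}(\pi^k)\le\Gamma^k+\Lambda H(u^k)$. Moreover,
$$u^{k+1}=\lambda^k+\Delta\mu^{k+1}/\eta+\Delta u^{k+1}-\Delta u^k .$$
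The function $H$ is Lipschitz, and $\Gamma^k$ and $H(\lambda^k)$ are bounded. Hence
$$\mathrm{err}(\pi^{k+1})^2\le C\Big(\Gamma^{k+1}+H(\lambda^k)+\frac{\|\Delta\mu^{k+1}\|^2}{\eta^2}+\|\Delta u^{k+1}\|^2+\|\Delta u^k\|^2\Big).$$
Sum over $k<T$ and apply (17) and Lemma 4.2. Absorbing $\eta^{-2}$ into $\varepsilon$ proves the bound on $\mathrm{MSE}_T$.

Finally, after decreasing $c$, the right side of (17) is at most $\Phi+1$ whenever $\eta\le c$ and $T\le e^{c/\eta}$. Applying (17) at each horizon up to $T$ gives $\|\mu^k-\mu^\star\|\le\sqrt{2\Phi+2}$. So the cap is not reached. ∎

**Proof of Corollary 4.4.** The upper bound follows from Theorem 4.3 and the boundedness of $\mathrm{err}$.

For the lower bound, pad the examples with identically zero constraints. Averaging over the starting points of the cycle in Theorem 3.1 shows that one of them has $\mathrm{MSE}_T\ge e^{-C/\eta}$. Lemma 3.2 gives the other term for $\eta\le c$. For $\eta>c$, the exponential term is already bounded below by a constant.

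Taking $\eta=\min\{1,c/\log T\}$ gives $\mathcal E=O(\log^2T/T)$. Conversely, if $\eta\ge2C/\log T$, then $e^{-C/\eta}\ge T^{-1/2}$. Otherwise $1/(\eta^2T)\ge\log^2T/(4C^2T)$. In both cases $\mathcal E=\Omega(\log^2T/T)$. ∎
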